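# THE COSSO ALGORITHM AND THE LIFETIME OF THE NONPARAMETRIC ORACLE PROPERTY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The COSSO is defined as the minimizer of a convex criterion, but it is computed by a few sweeps of an algorithm that alternates between a smoothing spline and a nonnegative garrote. We ask which iterates have the nonparametric oracle property. The first iterate has it, without adaptive weights, for smoothing spline ANOVA models of any order and dependent random designs. For additive models we find the exact penalty threshold, 7/4 per degree of freedom, and show that iteration destroys the property. With the usual constraint on the garrote, or with a penalty of the order that is optimal for estimation, every later iterate contains a false variable with probability tending to one. No penalty gives the property to the minimizer, or to an iterate whose index is of order $n^{1/5}$ or more. Every smaller order is attainable under the uniform design. For two predictors with a generic smooth design only odd iterates can have the property, and for three predictors there are designs under which only the first can.

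*Key words and phrases:* Early stopping, nonnegative garrote, oracle property, smoothing spline ANOVA, variable selection.

## 1. Introduction

We consider the regression model $y_i=f^*(\boldsymbol x_i)+\varepsilon_i$, $i=1,\dots,n$, where $f^*$ is a sum of main effects and interactions, some of which vanish. The COSSO of Lin and Zhang (2006) estimates $f^*$ by penalizing the sum of the Sobolev norms of these components. Storlie, Bondell, Reich and Zhang (2011) call an estimator *np-oracle* if it selects the correct components with probability tending to one and converges at the optimal rate. They argue that the COSSO appears to lack this property, and they obtain it with adaptive weights for periodic additive models on a tensor product design.

The theory in both papers concerns the exact minimizer, while the computation alternates between a smoothing spline and the nonnegative garrote of Breiman (1995). Lin and Zhang stop after one sweep, by analogy with one-step maximum likelihood. Storlie et al. report that the iterates change little after the second sweep. Does the estimator that is actually computed have the np-oracle property, and does the number of sweeps matter?

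Earlier work on finitely many iterations mostly shows that an iterate shares the good properties of the limit. See Zou and Li (2008) and Cheng (2010) for one-step sparse estimators, and Garrigos, Rosasco and Villa (2018) for support identification by a proximal algorithm. For the COSSO the situation is reversed. The first iterate is np-oracle, the minimizer is not, and the second sweep can already undo the selection made by the first.

The mechanism at the first sweep has precedents. The garrote with a good initial estimate selects consistently in linear models (Zou (2006), Yuan and Lin (2007), Zhang, Jeng and Liu (2008)). Yuan (2007), Cantoni, Flemming and Ronchetti (2011), and Antoniadis, Gijbels and Verhasselt (2012) developed nonparametric versions. The selection argument in our Theorem 1 is of this kind. Other consistent two-stage methods are given by Bach (2008) and Huang, Horowitz and Wei (2010), and Kato (2012) studies refitting after selection. To our knowledge, the exact threshold and all the results on later sweeps are new.

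Section 2 describes the algorithm. Section 3 treats the first sweep and Section 4 the later ones. Section 5 concludes, and the proofs are in an appendix.

## 2. Smoothing Splines and the COSSO Algorithm

Let $\mathcal S^2=\{1\}\oplus\bar{\mathcal S}^2$ be the second order Sobolev space on $[0,1]$, with squared norm $(\int h)^2+(\int h')^2+\int(h'')^2$. Let

$$\mathcal F=\{1\}\oplus\mathcal F_1\oplus\cdots\oplus\mathcal F_q, \tag{2.1}$$

where the $\mathcal F_j$ are distinct main effect or interaction spaces in the $p$-fold tensor product of $\mathcal S^2$ (Wahba (1990)). The model is *additive* if the $\mathcal F_j$ are the $p$ main effect spaces. Write $h=h_0+\sum_{j\ge1}h_j$ according to (2.1), and put $J(h)=\sum_{j\ge1}\|h_j\|_{\mathcal F}$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, and $|\theta|$ is the $\ell_1$ norm of a vector $\theta$.

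The COSSO minimizes $\|y-f\|_n^2+\lambda J(f)$. When $\lambda^2=4\lambda_0\lambda_1$, this is equivalent (Lin and Zhang (2006, Lemma 2)) to minimizing

$$B(\theta,f)=\|y-f\|_n^2+R+\lambda_1|\theta|,\qquad R=\lambda_0\sum_{j\ge1}\frac{\|f_j\|_{\mathcal F}^2}{\theta_j}, \tag{2.2}$$

over $f\in\mathcal F$ and $\theta\in[0,\infty)^q$, with $0/0=0$. A *sweep* has two steps.

*Spline step.* Given $\theta$, let $\hat f$ minimize (2.2), and put $r=y-\hat f$. With $g_j\in\mathcal F_j$ defined by the last relation below, the normal equations are

$$\langle r,1\rangle_n=0,\qquad \hat f_j=\theta_jg_j,\qquad \lambda_0\langle g_j,h\rangle_{\mathcal F}=\langle r,h\rangle_n\quad(h\in\mathcal F_j). \tag{2.3}$$

In particular $\langle r,\hat f\rangle_n=R$.

*Garrote step.* Hold $\hat f_0$ and the $g_j$ fixed, and minimize $B(\theta',f')$ over $\theta'\ge0$, where $f'=\hat f_0+\sum\theta_j'g_j$. Put $d=\theta'-\theta$ and $D=\sum d_jg_j$. By (2.3), the change in $B$ is

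$$Q(d)=\|D\|_n^2+\sum_jd_j\big(\lambda_1-\lambda_0\|g_j\|_{\mathcal F}^2\big). \tag{2.4}$$

Ties may be broken arbitrarily.

This is the *penalized* algorithm, (5.2)–(5.3) of Storlie et al. (2011) with unit weights. Both papers prefer the *constrained* algorithm, which sets $\lambda_1=0$ and imposes $|\theta'|\le M$. The two forms are interchangeable in one garrote step, but not when $M$ or $\lambda_1$ is held fixed over several. We mean the penalized form unless we say otherwise.

Start from $\theta^{(0)}=\mathbf 1$. Let $\theta^{(k)}$ be the result of $k$ sweeps, let $\hat f^{(k)}$ be the spline at $\theta^{(k)}$, and put $\hat S_k=\{j\ge1:\hat f_j^{(k)}\ne0\}$. Thus $\hat f^{(1)}$ is the one-step estimator of Lin and Zhang. The index $k=\infty$ denotes any minimizer of (2.2).

## 3. Asymptotic Properties of the First Sweep

Throughout, $p$ is fixed and the $\boldsymbol x_i$ are i.i.d. with a continuous positive density $\mu$ on $[0,1]^p$, whose marginals are $\mu_j$. The errors are i.i.d. and independent of the design, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Unmarked norms and inner products are those of $L_2(\mu)$. Tuning parameters are deterministic. If $m$ is the highest interaction order in (2.1), we take

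$$\lambda_0=\delta^2,\qquad \delta\asymp\big(n^{-1}\log^{m-1}n\big)^{2/5}.$$

This $\delta$ is the optimal rate for $\mathcal F$ (Lin (2000)), so the algorithm starts from a well-tuned spline.

For $f^*\in\mathcal F$, let $S=\{j\ge1:f_j^*\ne0\}$ and let $U$ be its complement in $\{1,\dots,q\}$. An estimator $\hat f$ is *np-oracle at* $f^*$ if it selects exactly $S$ with probability tending to one and $\|\hat f-f^*\|_n=O_p(\delta)$. It is *np-oracle* if this holds at every $f^*\in\mathcal F$.

Let $\hat f^{\rm or}$ be the spline with $\theta_j=1$ on $S$ and $\theta_j=0$ on $U$. When $S\neq\emptyset$, the matrix $G=(\langle f_j^*,f_l^*\rangle)_{j,l\in S}$ is positive definite, and we put

$$M_0=|S|-\frac{\mathbf 1^{T}G^{-1}\mathbf 1}{\max_j(G^{-1}\mathbf 1)_j}\in[0,|S|).$$

**Theorem 1.** (One-Step Oracle Property)

(i) *If $\lambda_1\to0$ and $\lambda_1/\lambda_0\to\infty$, then $\hat f^{(1)}$ is np-oracle, and $\|\hat f^{(1)}-\hat f^{\rm or}\|=O_p\{(\lambda_1+\delta)\delta\}=o_p(\delta)$.*

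(ii) *If $S\ne\emptyset$ and $M\in(M_0,|S|)$ is fixed, then the first constrained iterate is np-oracle at $f^*$.*

For additive models we can locate the smallest penalty that works. Put

$$\mathrm{df}_j=\frac{\lambda_0^{-1/4}}{\sqrt8}\int_0^1\mu_j^{1/4},\qquad \kappa_j=\frac{\sigma^2\,\mathrm{df}_j}{n}\asymp\lambda_0 .$$

Here $\mathrm{df}_j$ is the asymptotic degrees of freedom of the univariate spline on the $j$th predictor.

**Theorem 2.** (Sharp Threshold) *Let the model be additive, and let $\lambda_1/\kappa_j\to\rho_j\in(0,\infty)$ for each $j$. If $\rho_j>7/4$ for all $j\in U$, then $\hat f^{(1)}$ is np-oracle at $f^*$. If $\rho_j<7/4$ for some $j\in U$, then $P(\hat S_1=S)\to0$.*

**Remark 1.** Since $\int\mu_j^{1/4}\le1$, the choice $\lambda_1=\sigma^2\lambda_0^{-1/4}/(\sqrt2\,n)$ gives $\rho_j\ge2$ for every design. It corresponds to $\lambda\asymp n^{-4/5}$, the order that is optimal for estimation. No irrepresentable condition is needed.

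**Remark 2.** Theorem 1(ii) is consistent with the observation, made in both papers, that a good $M$ is close to the number of informative components.

## 4. Asymptotic Properties of Later Sweeps

Informally, the first sweep is special for the following reason. At $\theta_j=1$, the garrote compares $\lambda_1$ with a noise statistic of order $n^{-4/5}$. Once $\theta_j=0$, the low frequency noise is no longer removed from the residual, and the statistic grows to order $n^{-1/5}$ or more. A deleted variable therefore tends to return.

**Theorem 3.** (Loss of Selection Consistency) *Let the model be additive with $U\ne\emptyset$.*

(i) *Under the tuning of Theorem 2, whatever the values $\rho_j$,*

$$P(\hat S_k\supsetneq S\text{ for all }2\le k\le\infty)\to1.$$

*Moreover, with $\Psi_j(t)=t\,(7-4\rho_jt^{3/4})_+/6$,*

$$\sup_{k\ge0}\ \max_{j\in U}\big|\theta_j^{(k+1)}-\Psi_j(\theta_j^{(k)})\big|\xrightarrow{p}0 .$$

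(ii) *For the constrained algorithm with $S\neq\emptyset$ and any fixed $M>M_0$, $P(\hat S_k\supsetneq S\text{ for all }2\le k<\infty)\to1$.*

A larger penalty can keep false variables out, but each sweep then smooths the informative components a little more. The next result gives the exact balance.

**Theorem 4.** (Lifetime) *Let the model be additive, let $\lambda_1>0$, and let $2\le k_n\le\infty$ be deterministic.*

(i) *If $\hat f^{(k_n)}$ is np-oracle, then*

$$\lambda_1\to0,\qquad n^{1/5}\lambda_1\to\infty,\qquad k_n\lambda_1=O(1). \tag{4.1}$$

(ii) *If $\mu\equiv1$, then (4.1) is also sufficient. In that case, uniformly in $k\le k_n$,*

$$\frac1{\theta_j^{(k)}}=1+\frac{k\lambda_1}{2\|f_j^*\|^2}+o_p(1),\qquad j\in S.$$

**Corollary 1.** *In the additive model the COSSO minimizer is not np-oracle for any sequence $\lambda$. Under the uniform design, $\hat f^{(k_n)}$ with $k_n\ge1$ is np-oracle for some tuning if and only if $k_n=o(n^{1/5})$.*

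Away from the uniform design, (4.1) need not suffice.

**Theorem 5.** (Parity) *Consider the setting of Theorem 4.*

(i) *Let $p=2$, and let $\mu$ be twice continuously differentiable and not of the form $a(x_1)+b(x_2)$. Then $\hat f^{(k_n)}$ is np-oracle if and only if (4.1) holds and $k_n$ is odd for all large $n$. If (4.1) holds and $k_n$ is even, there is an $f^*$ for which $P(\hat S_{k_n}=S)\to1/2$.*

(ii) *For $p=3$ there are smooth densities, arbitrarily close to uniform, under which $\hat f^{(k_n)}$ is not np-oracle for any $\lambda_1$ and any $k_n\ge2$.*

**Remark 3.** Storlie et al. (2011, Remark 2) suggested the first statement of Corollary 1 on the basis of an upper bound for the rate. The proof of Theorem 4 supplies the lower bound that is needed.

**Remark 4.** In Theorem 4(ii) the smoothing parameter $\lambda_0/\theta_j^{(k)}$ is larger for components with smaller $L_2$ norm. The unweighted algorithm thus produces by itself a weighting of the kind that the adaptive COSSO imposes.

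## 5. Conclusions and Further Work

The one-step COSSO was introduced as an approximation to a minimizer, but it has an oracle property that the minimizer lacks. By Theorems 1 and 5(ii), stopping after one sweep is the only deterministic schedule for the penalized algorithm that can be np-oracle for every number of predictors and every design.

Our results are pointwise in $f^*$ and asymptotic. Since $n^{1/5}$ grows slowly, the limits may be approached slowly, and we have not studied them numerically. Tuning by cross validation, a growing number of predictors, and the exact threshold for interactions remain open.

## A. Appendix

### A.1. Preliminaries

The spaces in (2.1) are orthogonal in Lebesgue $L_2$, so $\|h\|^2\asymp\sum_{j\ge0}\|h_j\|^2$. Also $\sup|h|\le C\|h\|_{\mathcal F}$. Put

$$\|h\|_*^2=\|h\|^2+\lambda_0\|h\|_{\mathcal F}^2,\qquad \nu=\lambda_0\lambda_1,\qquad u_j=\lambda_0g_j .$$

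The *eigenpairs* $(\phi_i,e_i)$ of $\mathcal F$, or of an $\mathcal F_j$, are such that the $e_i$ are orthonormal in $L_2(\mu)$ and the $\phi_i^{1/2}e_i$ form an orthonormal basis of the space. The first lemma is a standard effective dimension calculation, as in Caponnetto and De Vito (2007).

**Lemma 1.** *Uniformly in $g,h\in\mathcal F$, and for each fixed $\eta>0$,*

$$|\langle g,h\rangle_n-\langle g,h\rangle|\le o_p(1)\|g\|_*\|h\|_*, \tag{A.1}$$

$$|\langle g,h\rangle_n-\langle g,h\rangle|\le O_p(\delta)\|g\|_*\|h\|_{\mathcal F}, \tag{A.2}$$

$$|\langle\varepsilon,h\rangle_n|\le O_p(1)\min\{\delta\|h\|_*,\ n^{-1/2}\|h\|_{\mathcal F}\}, \tag{A.3}$$

$$|\langle\varepsilon,h\rangle_n|\le O_p(\delta)\|h\|+\eta\lambda_0\|h\|_{\mathcal F}. \tag{A.4}$$

**Proof.** Use the eigenpairs of $\mathcal F$, and let $N_x(\tau)=\sum_ie_i(x)^2\phi_i/(\phi_i+\tau)$, with mean $N(\tau)$. Under Lebesgue measure the eigenvalues are products of at most $m$ univariate eigenvalues, the $i$th of which is of order $i^{-4}$. Counting these and applying the min-max principle gives $N(\tau)\le C\tau^{-1/4}\log^{m-1}(1/\tau)$ for small $\tau$. Hence $N(\lambda_0)/n=O(\lambda_0)$. By Mercer's theorem, $\sup_x\tau N_x(\tau)\to0$ as $\tau\to0$.

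The bilinear forms in (A.1) and (A.2) have expected squared Hilbert–Schmidt norms at most $\mathrm EN_x(\lambda_0)^2/n=o(1)$ and $CN(\lambda_0)/n$, respectively. The expected squared norm of the functional $\langle\varepsilon,\cdot\rangle_n$ is $O(1/n)$ relative to $\|h\|_{\mathcal F}$, and is $\sigma^2N(\tau)/n$ relative to $(\|h\|^2+\tau\|h\|_{\mathcal F}^2)^{1/2}$. This proves (A.1)–(A.3).

Now take $\tau=a\lambda_0$ with $a\in(0,1)$ fixed. For large $n$, with probability at least $1-L^{-2}$,

$$|\langle\varepsilon,h\rangle_n|\le CL\big(a^{-1/8}\delta\|h\|+a^{3/8}\lambda_0\|h\|_{\mathcal F}\big).$$

Choosing $a$ small gives (A.4). ∎

From now on we work on events, of probability arbitrarily close to one, on which the stochastic bounds hold as deterministic $O$ and $o$ bounds. Constants $c,C>0$ may depend on the event and on $f^*$. They do not depend on $n$ or, unless stated, on $k$. From (A.1) and $|h_0|\le C\|h\|$,

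$$\|h\|\le2\|h\|_n+o(\delta)J(h),\qquad c\|h\|_n^2\le\|h\|_*^2\le C\{\|h\|_n^2+\lambda_0J(h)^2\}. \tag{A.5}$$

Let $\Delta(\theta,f)=B(\theta,f)-\|\varepsilon\|_n^2$ and $\Delta_k=\Delta(\theta^{(k)},\hat f^{(k)})$. Neither step of the penalized algorithm increases $\Delta$.

**Lemma 2.** *If $\lambda_1\ge c\lambda_0$, then every pair $(\theta,f)$ satisfies, with $h=f-f^*$,*

$$\|h\|_n^2+R+\lambda_1|\theta|\le2\Delta+C\lambda_0,\qquad \|h\|_*^2\le C(\|h\|_n^2+R|\theta|+\lambda_0).$$

**Proof.** We have $R+\lambda_1|\theta|\ge2\sqrt\nu J(f)\ge c\lambda_0J(f)$. By (A.4) and (A.5), for small $\eta$,

$$2|\langle\varepsilon,h\rangle_n|\le C\delta\|h\|_n+3\eta\lambda_0J(h)\le\tfrac12(\|h\|_n^2+R+\lambda_1|\theta|)+C\lambda_0 .$$

Since $\Delta=\|h\|_n^2-2\langle\varepsilon,h\rangle_n+R+\lambda_1|\theta|$, the first bound follows. The second follows from (A.5) and $\lambda_0J(f)^2\le R|\theta|$. ∎

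If $\lambda_1\ge c\lambda_0$, then $\Delta_k\le\Delta(\mathbf 1,f^*)\le C\lambda_1$. Hence $|\theta^{(k)}|\le C$ for all $k\le\infty$.

Call $\theta$ *regular* if $|\theta|\le C$ and $\min_{j\in S}\theta_j\ge c$, for constants not depending on $n$. The spline at $\theta$ does not depend on $\lambda_1$, so we may apply Lemma 2 with $\lambda_1=\lambda_0$ and compare with $f^*$. For regular $\theta$ this gives

$$\|\hat f-f^*\|_*\le C\delta,\qquad \sum_j\theta_j\|g_j\|_{\mathcal F}^2\le C. \tag{A.6}$$

Thus the spline at a regular $\theta$ has the optimal rate and retains all of $S$.

Conversely, suppose $\lambda_1\asymp\lambda_0$ and $\Delta(\theta,f)\le C\lambda_0$. Lemma 2 gives $|\theta|\le C$, $R\le C\lambda_0$ and $\|f-f^*\|_*\le C\delta$. Then $\|f_j\|_{\mathcal F}\ge c$ for $j\in S$, so $\theta$ is regular.

**Lemma 3.** *Let the $g_l$, $l\in V$, be linearly independent at the design points, and let $\Pi$ be the empirical projection on their span. Let $v$ be the element of this span with $\langle v,g_l\rangle_n=\lambda_1-\lambda_0\|g_l\|_{\mathcal F}^2$ for $l\in V$. Put $\bar f=\sum_{l\notin V}\hat f_l$, the constant excluded. Define a candidate $d$ by*

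$$d_l=-\theta_l\quad(l\notin V),\qquad \sum_{l\in V}d_lg_l=\Pi\bar f-v/2,$$

*and suppose $\theta+d\ge0$. For $j\notin V$ put*

$$T_j=\lambda_0\|g_j\|_{\mathcal F}^2+2\langle g_j,(I-\Pi)\bar f\rangle_n+\langle g_j,v\rangle_n .$$

*If all $T_j<\lambda_1$, the candidate is the unique solution of the garrote step. If some solution $\theta'$ vanishes off $V$, then all $T_j\le\lambda_1$.*

**Proof.** At the candidate, $D=-(I-\Pi)\bar f-v/2$. So $\partial_lQ=0$ for $l\in V$, and $\partial_jQ=\lambda_1-T_j$ for $j\notin V$. Both claims follow because $Q$ is convex, and strictly convex in the coordinates in $V$. ∎

Take $V=S$, with $\theta$ regular and $\lambda_1=O(1)$. By (A.2) and (A.6), the empirical Gram matrix of the $\hat f_l$, $l\in S$, is $G+O(\delta)$, and $\|\bar f\|_n=O(\delta)$. Also $\langle v,\hat f_l\rangle_n=\lambda_1\theta_l+O(\lambda_0)$. Hence

$$v=\sum_{l\in S}a_l\hat f_l,\qquad a=\lambda_1G^{-1}\theta_S+O(\lambda_1\delta+\lambda_0),\qquad \frac{d_l}{\theta_l}=-\frac{a_l}2+O(\delta). \tag{A.7}$$

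In particular this candidate is feasible when $\lambda_1\to0$.

### A.2. The first sweep

**Proof of Theorem 1.** At $\theta=\mathbf 1$ we have $g_j=\hat f_j$, so $\|g_j\|_*\le C\delta$ for $j\in U$. With $V=S$, (A.7) gives $T_j=O(\lambda_0+\lambda_1\delta)=o(\lambda_1)$. Therefore $\theta^{(1)}$ vanishes on $U$ and equals $1+O(\lambda_1+\delta)$ on $S$. It is regular, so $\hat f^{(1)}$ is np-oracle.

Let $h=\hat f^{(1)}-\hat f^{\rm or}$. Subtracting the two sets of normal equations gives

$$\|h\|_n^2+\lambda_0\sum_{j\in S}\|h_j\|_{\mathcal F}^2=\lambda_0\sum_{j\in S}\Big(1-\frac1{\theta_j^{(1)}}\Big)\langle\hat f_j^{(1)},h_j\rangle_{\mathcal F}\le C(\lambda_1+\delta)\delta\|h\|_*.$$

The left side is at least $c\|h\|_*^2$, which completes (i).

For (ii), the candidate is affine in $\lambda_1$. Choose $\lambda_1$ so that the coordinates of $\mathbf 1+d$ sum to $M$. By (A.7), $\lambda_1\to2(|S|-M)/\mathbf 1^TG^{-1}\mathbf 1>0$, and the coordinates in $S$ have positive limits because $M>M_0$. Again $T_j=o(\lambda_1)$. The candidate is thus the unique penalized solution, hence the unique constrained solution, and it is regular. ∎

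The model is additive in the rest of the appendix.

**Lemma 4.** *Uniformly over regular $\theta$, the following hold for $j\in U$.*

(a) *$\|\hat f_j\|_n^2=\frac34\kappa_j\theta_j^{1/4}+o(\lambda_0)$ and $\lambda_0\theta_j\|g_j\|_{\mathcal F}^2=\frac14\kappa_j\theta_j^{1/4}+o(\lambda_0)$.*

(b) *$|\langle\hat f_j,h\rangle_n|\le o(\delta)\|h\|_*$ for $h\in\mathcal F_l$, $l\ne j$.*

(c) *For fixed $\eta\in(0,1)$ and large $n$, $\theta_j\le\eta$ implies $\|g_j\|_{\mathcal F}^2\ge c\eta^{-3/4}$, where $c$ does not depend on $\eta$.*

*In particular $g_j\ne0$, so the selected set is the support of $\theta$.*

**Proof.** For any $j$, use the eigenpairs of $\mathcal F_j$. Put $z_i=\langle\varepsilon,e_i\rangle_n$, $s_i(t)=t\phi_i/(t\phi_i+\lambda_0)$ and $\xi_{j,t}=\sum_is_i(t)z_ie_i$. For $t>0$,

$$\langle\xi_{j,t},h\rangle+\lambda_0t^{-1}\langle\xi_{j,t},h\rangle_{\mathcal F}=\langle\varepsilon,h\rangle_n,\qquad h\in\mathcal F_j. \tag{A.8}$$

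Weyl's formula (see Birman and Solomjak (1980)) states that the $i$th eigenvalue of the form $\int h^2\mu_j$ relative to $\int(h'')^2$, under zero boundary conditions, is asymptotic to $\{\int\mu_j^{1/4}/(\pi i)\}^4$. The same holds for $\phi_i$, since the two problems agree on a subspace of finite codimension. Now $\int_0^\infty(1+x^4)^{-1}dx=\pi/\sqrt8$, and $\int_0^\infty(1+x^4)^{-2}dx$ is $3/4$ of this. Hence

$$\frac{\sum_is_i(t)}{\mathrm{df}_j}\to t^{1/4},\qquad \frac{\sum_is_i(t)^2}{\mathrm{df}_j}\to\tfrac34t^{1/4}.$$

Let $w_i$ be $s_i(t)$ or $s_i(t)^2$. Then $\sum w_iz_i^2$ has mean $\sigma^2\sum w_i/n$ and variance at most

$$Cn^{-3}\,\mathrm E\Big\{\sum_iw_ie_i(x)^2\Big\}^2+Cn^{-2}\sum_iw_i^2=o(\lambda_0^2),$$

the expectation being $o(n)$ as in Lemma 1. Both sums are monotone in $t$, so their convergence is uniform for $t\le C$. Thus

$$\|\xi_{j,t}\|^2=\tfrac34\kappa_jt^{1/4}+o(\lambda_0),\qquad \lambda_0t^{-1}\|\xi_{j,t}\|_{\mathcal F}^2=\tfrac14\kappa_jt^{1/4}+o(\lambda_0). \tag{A.9}$$

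For $l\ne j$, conditional expectation given $x_l$ has a bounded kernel, so it is compact on $L_2(\mu_j)$. So is the expectation itself. Their norms on the span of $\{e_i:i>I\}$ tend to zero as $I\to\infty$, while the first $I$ terms of $\xi_{j,t}$ have norm $O_p(n^{-1/2})$. Therefore, uniformly for $t\le C$,

$$|\langle\xi_{j,t},h\rangle|\le o(\delta)\|h\|\qquad\text{whenever }h_j=0. \tag{A.10}$$

Let $h=\hat f-f^*-\sum_j\xi_{j,\theta_j}$. Subtract (A.8) from the normal equations, and use (A.1) and (A.6). This gives

$$\|h\|^2+\lambda_0\sum_j\frac{\|h_j\|_{\mathcal F}^2}{\theta_j}=\langle\varepsilon,h_0\rangle_n-\sum_j\langle\xi_{j,\theta_j},h-h_j\rangle-\lambda_0\sum_{j\in S}\frac{\langle f_j^*,h_j\rangle_{\mathcal F}}{\theta_j}+o(\delta)\|h\|_*.$$

If $f_j^*=\sum_i\beta_i\phi_i^{1/2}e_i$, the Cauchy–Schwarz inequality and dominated convergence give

$$\lambda_0|\langle f_j^*,h_j\rangle_{\mathcal F}|\le\delta\|h_j\|_*\Big(\sum_i\frac{\beta_i^2\lambda_0}{\phi_i+\lambda_0}\Big)^{1/2}=o(\delta)\|h\|_*.$$

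With (A.3) and (A.10), the whole right side of the preceding identity is $o(\delta)\|h\|_*$. Its left side is at least $c\|h\|_*^2$, and is therefore $o(\lambda_0)$. Now (a) and (b) follow from (A.9), (A.10) and (A.1).

For (c), let $\xi=\xi_{j,\eta}$. Since $s_i(\theta_j)\le s_i(\eta)$,

$$\lambda_0\langle g_j,\xi\rangle_{\mathcal F}=\langle\varepsilon,\xi\rangle_n-\langle\xi_{j,\theta_j},\xi\rangle+o(\lambda_0)\ge\langle\varepsilon,\xi\rangle_n-\|\xi\|^2+o(\lambda_0)=\tfrac14\kappa_j\eta^{1/4}+o(\lambda_0).$$

Dividing by $\lambda_0\|\xi\|_{\mathcal F}$ and using (A.9) gives $\|g_j\|_{\mathcal F}^2\ge\{1-o(1)\}\kappa_j\eta^{-3/4}/(4\lambda_0)$. ∎

**Proof of Theorem 2.** Since $\Delta_1\le C\lambda_0$, the vector $\theta^{(1)}$ is regular. Take $\theta=\mathbf 1$ and $V=S$. By (A.7) and Lemma 4(a) and (b),

$$T_j=\tfrac14\kappa_j+2\cdot\tfrac34\kappa_j+o(\lambda_0)=\tfrac74\kappa_j+o(\lambda_0),\qquad j\in U.$$

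Both claims follow from Lemma 3. ∎

### A.3. Loss of selection consistency

**Proof of Theorem 3.** (i) Every pair produced by either step has $\Delta\le C\lambda_0$. So does a minimizer, which we regard as the result of a sweep from itself. Hence all the vectors $\theta$ are regular, and in every sweep

$$\theta_l'\|g_l\|_{\mathcal F}^2\le C,\qquad \|d_lg_l\|_*\le C\delta\qquad\text{for all }l.$$

Fix $\eta\in(0,1)$ and $j\in U$. If $\theta_j>\eta$, optimality in the $j$th coordinate and Lemma 4(a) and (b) give

$$\theta_j'=\theta_j\left(1+\frac{\lambda_0\theta_j\|g_j\|_{\mathcal F}^2-\lambda_1\theta_j-2\sum_{l\ne j}\langle\hat f_j,d_lg_l\rangle_n}{2\|\hat f_j\|_n^2}\right)_+=\Psi_j(\theta_j)+o(1).$$

If $\theta_j\le\eta$, Lemma 4(c) gives $\theta_j'\le C\eta^{3/4}$, while $\Psi_j(\theta_j)\le7\eta/6$. As $\eta$ is arbitrary, the uniform approximation follows.

The maximum of $\Psi_j$ is $\rho_j^{-4/3}/2$. So for large $n$ we have $\theta_j^{(k)}\le\rho_j^{-4/3}$ for all $k\ge1$, and on this range $\Psi_j(t)\ge t/2$. Suppose that $\theta=\theta^{(k)}$ with $k\ge1$, and that $\theta'$ vanishes on $U$. Then $\theta_j=o(1)$ for all $j\in U$. By Lemma 3 with $V=S$, all $T_j\le\lambda_1$. Since

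$$\sum_{j\in U}\theta_j\langle g_j,(I-\Pi)\bar f\rangle_n=\|(I-\Pi)\bar f\|_n^2\ge0,$$

some $j\in U$ has $\langle g_j,(I-\Pi)\bar f\rangle_n\ge0$. (If $\theta$ vanishes on $U$, every $j\in U$ does.) For this $j$, the bound $\|v\|_n=O(\lambda_0)$ gives $\|g_j\|_{\mathcal F}^2\le C(1+\|g_j\|_{\mathcal F})$. This contradicts Lemma 4(c).

(ii) Here $Q$ and $\Delta$ are taken with $\lambda_1=0$. We first note that $\Delta_1\le C\lambda_0$. For $M<|S|$ this holds because $\theta^{(1)}$ is regular. For $M\ge|S|$ it holds because the indicator vector of $S$ is feasible at the first sweep and has $Q=O(\lambda_0)$. Thereafter $\Delta$ does not increase and $|\theta|\le M$. Lemma 2, applied with $\lambda_1=\lambda_0$, shows that all iterates are regular.

Suppose that $\theta=\theta^{(k)}$ with $k\ge1$, and that $\theta'$ vanishes on $U$. Put $R_U=\lambda_0\sum_{j\in U}\theta_j\|g_j\|_{\mathcal F}^2$. Since $\theta$ is feasible, the derivative of $t\mapsto Q(td)$ at $t=1$ is nonpositive. That is,

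$$2\|D\|_n^2+R_U\le\lambda_0\sum_{l\in S}d_l\|g_l\|_{\mathcal F}^2\le C\lambda_0|d_S|.$$

Also $|d_S|\le C\|D\|$ and $J(D)\le C|d_S|+(MR_U/\lambda_0)^{1/2}$, so (A.5) gives $|d_S|^2\le C(\|D\|_n^2+R_U)$. Therefore $|d_S|\le C\lambda_0$, $\|D\|_n\le C\lambda_0$ and $R_U\le C\lambda_0^2$. By Lemma 4(a), $\theta_j=o(1)$ for $j\in U$.

At $\theta'$ it is feasible to move mass from $l\in S$ to $j\in U$. Hence $\partial_jQ\ge\partial_lQ\ge-C\lambda_0$. This again gives $\|g_j\|_{\mathcal F}^2\le C(1+\|g_j\|_{\mathcal F})$, contradicting Lemma 4(c). ∎

### A.4. Necessary conditions

**Proof of Theorem 4(i).** We prove the three conditions in turn, passing to subsequences without comment.

*Step 1: $n^{1/5}\lambda_1\to\infty$.* Otherwise we may assume that $n\nu\le L$ and $\lambda_1/\lambda_0\to\ell\in[0,\infty]$. Take $f^*=0$. If $0<\ell<\infty$, selection fails by Theorem 3(i).

For the other cases, note that a constant fit has $\Delta\ge-\bar\varepsilon^2$, where $\bar\varepsilon$ is the mean error. It is thus enough that $\Delta_2<-\bar\varepsilon^2$ with probability bounded away from zero.

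If $\ell=0$, the normal equations and Lemma 4(a) give $\Delta_0=-\|\hat f^{(0)}\|_n^2-R+p\lambda_1\le-c\lambda_0$, which suffices.

If $\ell=\infty$, then $\theta^{(1)}=0$ by the proof of Theorem 1, so $\Delta_1=-\bar\varepsilon^2$. For a unit vector $h\in\mathcal F_1$ we then have $n\|u_1\|_{\mathcal F}^2\ge n\langle\varepsilon-\bar\varepsilon,h\rangle_n^2$. By the central limit theorem this exceeds $L$ with probability bounded away from zero. In that event $\partial_1Q(0)<0$, so $\Delta_2<\Delta_1$.

*Step 2: $k_n\lambda_1=O(1)$.* By Step 1, $\lambda_1/\lambda_0\to\infty$. We claim that, for every $f^*$,

$$|\theta^{(k)}|\le C\{(k\lambda_1)^{-1}+(\lambda_0/\lambda_1)^{1/2}\},\qquad1\le k\le\infty. \tag{A.11}$$

The argument uses a recursion familiar from the analysis of alternating minimization (Beck (2015)).

The first garrote step could choose $\theta'=0$, so $\Delta_1\le C$. Lemma 2 then gives $\|\hat f^{(k)}\|_*\le C$ and $\gamma:=\Delta_k-\Delta_{k+1}\le C$ for $k\ge1$. Every feasible $d$ has $Q(d)\ge-\gamma$. Increasing $\theta_j$ alone by $\lambda_0t$, and alternatively taking $d=-t\theta$, shows that

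$$t(\|u_j\|_{\mathcal F}^2-\nu)\le\gamma+Ct^2\|u_j\|_{\mathcal F}^2\quad(t\ge0),\qquad t(\lambda_1|\theta|-R)\le\gamma+Ct^2\quad(0\le t\le1).$$

Optimizing over $t$ gives $\|u_j\|_{\mathcal F}\le\sqrt\nu+C\sqrt\gamma$ and $\lambda_1|\theta|-R\le C\sqrt\gamma$. Moreover

$$\|r\|_n^2-\|\varepsilon\|_n^2\le2\langle r,f^*-\hat f\rangle_n=2\sum_j\langle u_j,f_j^*\rangle_{\mathcal F}-2R.$$

Thus $A_k=\Delta_k-2\sqrt\nu J(f^*)$ satisfies $A_k\le C(A_k-A_{k+1})^{1/2}$. As long as $A_{k+1}>0$, it follows that $1/A_{k+1}\ge1/A_k+c$. Hence $A_k\le C/k$, and Lemma 2 gives (A.11). For $k=\infty$, use $\Delta_\infty\le\inf_k\Delta_k$.

Suppose now that $k_n\lambda_1\to\infty$. Let $\omega_n\to0$ be the larger of $\delta$ and the expression in braces in (A.11) at $k=k_n$. Using the eigenpairs of $\mathcal F_1$, choose $i_n$ with $\phi_{i_n}\asymp\lambda_0/\omega_n$. Thin the subsequence so that the $i_n$ are distinct and $\sum\omega_n^{1/2}<\infty$, and put

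$$f^*=\sum_n\omega_n^{1/4}\phi_{i_n}^{1/2}e_{i_n}\in\mathcal F_1 .$$

Write $\hat f=\hat f^{(k_n)}$ and $h=\hat f-f^*$. If $\hat f$ is np-oracle, we may assume $\|h\|_n\le C\delta$, and then $|\langle r,g\rangle_n|\le C\delta\|g\|_*$ for all $g\in\mathcal F$. From $\lambda_0\langle\hat f_j,h_j\rangle_{\mathcal F}=\theta_j\langle r,h_j\rangle_n$ we get $\lambda_0\|h_j\|_{\mathcal F}^2\le C\delta\|h\|_*$. By (A.5), $\|h\|_*\le C\delta$. However, since $\|e_{i_n}\|_*\le C$,

$$\langle\hat f_1,e_{i_n}\rangle=\frac{\phi_{i_n}\theta_1}{\lambda_0}\langle r,e_{i_n}\rangle_n=O(\delta),\qquad \langle f^*,e_{i_n}\rangle\asymp\omega_n^{-1/4}\delta .$$

This contradicts $\|h_1\|\le C\delta$.

*Step 3: $\lambda_1\to0$.* Otherwise, by Step 2, we may assume that $\lambda_1\to\ell\in(0,\infty)$ and that $k_n=k$ is fixed. Constants may now depend on $k$. Take $f^*=ae_1\in\mathcal F_1$, with $a>0$ and $2a^2<\ell$. At the first sweep, with $V=\emptyset$, we have $T_1\to2a^2$ and $T_j\to0$ for $j\ne1$. So $\theta^{(1)}=0$. By Lemma 2, every function produced by either step is bounded in $\|\cdot\|_*$.

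Consider an iterate with $\theta_1\le C\lambda_0$, and let $h=\hat f-f^*$. Then

$$\|h\|_n^2=\langle\varepsilon,h\rangle_n-R+a\phi_1^{-1}\langle u_1,e_1\rangle\le C\|u_1\|+o(1),$$

while $a-C\|u_1\|\le\|h_1\|\le C\|h\|_n+o(1)$. Together these force $\|u_1\|\ge c$. Since $\|\theta_1'g_1\|\le C$, the next iterate also has $\theta_1'\le C\lambda_0$. By induction $\|u_1\|\ge c$ at the $k$th iterate. But (2.3) and (A.3) give $\|u_1\|\le C\|h\|_n+o(1)$, so $\hat f^{(k)}$ is not even consistent. ∎

### A.5. Smooth designs

Assume now that $\mu$ is twice continuously differentiable. For $A\subset\{1,\dots,p\}$, let $L_A$ be the closure of $\{1\}\oplus\bigoplus_{l\in A}\mathcal F_l$ in $L_2(\mu)$, and let $E_A$ be the orthogonal projection on $L_A$.

**Lemma 5.** *Uniformly over regular $\theta$ with support $A$ and $\theta_l\ge n^{-1/2}$ on $A$, the following hold.*

(a) *For $j\notin A$ and $h\in\mathcal F_j$, $\langle u_j,h\rangle_{\mathcal F}=\langle\varepsilon,h-E_Ah\rangle_n+o(n^{-1/2})\|h\|_{\mathcal F}$. Also $\|u_j\|_{\mathcal F}\le Cn^{-1/2}$.*

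(b) *For $j\in A\cap U$ and $h\in\mathcal F_l$ with $l\ne j$, $|\langle\hat f_j,h\rangle_n|\le Cn^{-1/2}\|h\|_{\mathcal F}$.*

**Proof.** In (a) let $\zeta=E_Ah$. In (b) let $\zeta\in L_A$ represent the bounded functional $f\mapsto\langle f_j,h\rangle$ on $L_A$. In either case $\|\zeta\|\le C\|h\|$.

For each $i\in A$, the defining equations show that $\int(\zeta-h^{[i]})\mu\,dx_{-i}$ is constant in $x_i$. Here $h^{[i]}$ is either $0$ or $h$, and it does not involve $x_i$. Thus

$$\zeta_i\mu_i=\text{const}-\int(\zeta-\zeta_i-h^{[i]})\mu\,dx_{-i},$$

with a constant of size at most $C\|h\|$. The integrand depends on $x_i$ only through $\mu$. Differentiating twice gives $\zeta\in\mathcal F$ and $\|\zeta\|_{\mathcal F}\le C\|h\|$.

By (A.6), $\|g_l\|_{\mathcal F}\le Cn^{1/4}$ for $l\in A$. So (2.3) gives $\langle r,\zeta\rangle_n=o(n^{-1/2})\|h\|_{\mathcal F}$. By (A.2) and (A.6),

$$\langle r,g\rangle_n=\langle\varepsilon,g\rangle_n-\langle\hat f-f^*,g\rangle+O(\lambda_0)\|g\|_{\mathcal F},\qquad g\in\mathcal F.$$

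For (a), take $g=h-\zeta$, which is orthogonal to $\hat f-f^*\in L_A$, and use (A.3). For (b), take $g=\zeta$, note that $\langle\hat f-f^*,\zeta\rangle=\langle\hat f_j,h\rangle$, and use (A.2) and (A.3). ∎

From here on assume (4.1), with $k_n\lambda_1\le L$. Then $\delta=o(\lambda_1)$ and $n\nu\to\infty$. Also $|\theta^{(k)}|\le C$ for all $k$, and $\theta^{(1)}$ has support $S$.

Each transition identified below starts from a regular $\theta$ and satisfies $|d_l|/\theta_l\le\{C_1+o(1)\}\lambda_1$ for $l\in S$, where $C_1>0$ does not depend on the lower bound in the definition of regularity. For $V=S$ this follows from (A.7). Taking that lower bound to be $e^{-2C_1L}$, induction shows that the iterates remain regular up to $k_n$.

**Proof of Theorem 4(ii) and Corollary 1.** Let $\theta$ be regular with support $S$, and take $V=S$, so that $\bar f=0$. For $j\in U$ and $l\in S$ we have $\langle u_j,f_l^*\rangle=0$. By (A.2), (A.6) and Lemma 5(a), $\langle u_j,\hat f_l\rangle_n=O(\delta n^{-1/2})$. Therefore

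$$\lambda_0T_j=\|u_j\|_{\mathcal F}^2+\langle u_j,v\rangle_n=O(n^{-1}+\lambda_1\delta n^{-1/2})=o(\nu), \tag{A.12}$$

and the support remains $S$. Since $G$ is diagonal, (A.7) gives

$$\frac1{\theta_l'}=\frac1{\theta_l}+\frac{\lambda_1}{2\|f_l^*\|^2}+o(\lambda_1).$$

Summing over the sweeps proves the theorem.

The negative statements in the corollary follow from Theorem 4(i). If $k_n=o(n^{1/5})$, then $\lambda_1=(k_nn^{1/5})^{-1/2}$ satisfies (4.1), and the argument above applies. ∎

**Proof of Theorem 5.** By Theorem 4(i) we may assume (4.1). We first describe the transitions when $S=\{1\}$.

For $j\in U$, define $\psi_j\in\mathcal F_j$ by $\langle h,\psi_j\rangle_{\mathcal F}=\langle h,f_1^*\rangle$ for all $h\in\mathcal F_j$, and put

$$Z_{j,A}=\sqrt n\,\langle\varepsilon,\psi_j-E_A\psi_j\rangle_n .$$

These variables do not depend on the sweep. Say that $\theta$ has *type* $A$ if it is regular, has support $A$, and has $\theta_l\ge\sqrt\nu$ on $A$. Lemma 5 applies to such $\theta$. For $j\notin A$, the function $\tilde u_j=\sqrt n\,u_j$ therefore satisfies

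$$\|\tilde u_j\|_{\mathcal F}\le C,\qquad \langle\tilde u_j,\hat f_1\rangle_n=\langle\tilde u_j,f_1^*\rangle+o(1)=Z_{j,A}+o(1).$$

Consider a set $V$ with $V\cap A=\{1\}$ for which $\|v\|_{\mathcal F}=O(\lambda_1)$. For $l\in A\setminus\{1\}$, (A.6) and Lemma 5(b) give

$$\theta_lT_l=O(\lambda_0+\lambda_1n^{-1/2})=o(\lambda_1\theta_l). \tag{A.13}$$

For $l\notin A\cup V$,

$$\sqrt n\,\lambda_0(T_l-\lambda_1)=\langle\tilde u_l,v\rangle_n+O(n^{-1/2}+\delta+\sqrt n\,\nu)=\langle\tilde u_l,v\rangle_n+o(\lambda_1). \tag{A.14}$$

For any fixed $\eta>0$, we deduce two rules for a sweep from type $A$.

*Rule 1. If $Z_{l,A}\le-\eta$ for all $l\notin A$, the next type is $\{1\}$.*

Take $V=\{1\}$. By (A.7), $v=a_1\hat f_1$ with $0<a_1\asymp\lambda_1$. Then (A.13) and (A.14) give $T_l<\lambda_1$ for all $l\ne1$.

*Rule 2. Suppose $Z_{j,A}\ge\eta$ for some $j\notin A$, while every other $l\notin A$ has $Z_{l,A}\le-\eta$ and $\mathcal F_l\perp\mathcal F_j$ in $L_2(\mu)$. Then the next type is $\{1,j\}$.*

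Take $V=\{1,j\}$. Since $\|\tilde u_j\|\ge c$, the empirical Gram matrix of $(\hat f_1,\tilde u_j)$ has eigenvalues in $[c,C]$. Its off-diagonal entry is at least $\eta/2$. The equations for $v$ are

$$\langle v,\hat f_1\rangle_n=\lambda_1\theta_1+O(\lambda_0),\qquad \langle v,\tilde u_j\rangle_n=\sqrt n\,(\nu-\|u_j\|_{\mathcal F}^2)=o(\lambda_1).$$

So $v=a\hat f_1-b\tilde u_j$, where $a$ and $b$ are positive and of exact order $\lambda_1$. Moreover $a\le\{\theta_1/\mathrm{dist}(f_1^*,\mathcal F_j)^2+o(1)\}\lambda_1$, with distance in $L_2(\mu)$, which supplies the constant $C_1$ required above. Since $\|\bar f\|_n=o(\lambda_1)$, the candidate has

$$d_1/\theta_1=-a/2+o(\lambda_1),\qquad d_j=\sqrt n\,\lambda_0\{b/2+o(\lambda_1)\}\ge c\sqrt n\,\nu\ge\sqrt\nu .$$

It is therefore feasible. For $l\notin A\cup V$ we have $\langle\tilde u_l,v\rangle_n=aZ_{l,A}+o(\lambda_1)\le-c\lambda_1$. With (A.13), (A.14) and Lemma 3, this proves the rule.

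(i) If $U=\emptyset$, regularity gives the oracle property. If $S=\emptyset$, or if $S=\{1\}$ and $\psi_2=0$, then (A.12) holds and every iterate from the first to the $k_n$th is correct. By symmetry, the remaining case is $S=\{1\}$ with $\psi_2\ne0$.

In this case $Z=Z_{2,\{1\}}$ has a nondegenerate centered normal limit. When $Z\le-\eta$, Rule 1 keeps the type at $\{1\}$. When $Z\ge\eta$, Rule 2 takes $\{1\}$ to $\{1,2\}$, and Rule 1, whose hypothesis is then vacuous, takes it back. Letting $\eta\downarrow0$, odd iterates select correctly with probability tending to one, and even iterates with probability tending to $1/2$.

Finally, some $f_1^*$ has $\psi_2\ne0$. Otherwise $\int h_1h_2\,\mu=0$ for all $h_1\in\mathcal F_1$ and $h_2\in\mathcal F_2$, so $\mu$ would be of the form $a(x_1)+b(x_2)$.

(ii) Let $(\phi,e)$ be an eigenpair of $\bar{\mathcal S}^2$ under Lebesgue measure. The function $e$ is smooth, because $\phi e''''-e$ is constant. Put $\chi_j=e(x_j)$ and, for small $\alpha>0$, take

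$$\mu=1+\alpha\chi_1(\chi_2+\chi_3),\qquad f^*=\chi_1 .$$

The marginals are uniform and $x_2,x_3$ are independent, so $\mathcal F_2\perp\mathcal F_3$. Also $\psi_j=\alpha\phi\chi_j$ for $j=2,3$. A function of one coordinate that is Lebesgue-orthogonal to $e$ is orthogonal in $L_2(\mu)$ to every $\chi_j$. Hence $E_A\chi_j$ is the linear regression of $\chi_j$ on the $\chi_l$, $l\in A$.

It follows that $W_j=Z_{j,\{1\}}$, $j=2,3$, are asymptotically jointly normal with correlation $-\beta$, where $\beta=\alpha^2/(1-\alpha^2)\in(0,1)$, and that

$$Z_{3,\{1,2\}}=W_3+\beta W_2,\qquad Z_{2,\{1,3\}}=W_2+\beta W_3 .$$

On the open cone $0<-W_3<\beta W_2$, both of these quantities are positive, as are $W_2$ and $-W_3$. So for small $\eta$, all four exceed $\eta$ with probability bounded away from zero. On that event Rule 2 shows that the selected sets $\hat S_1,\dots,\hat S_{k_n}$ are

$$\{1\},\ \{1,2\},\ \{1,3\},\ \{1,2\},\ \{1,3\},\ \dots$$

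Only the first is correct. ∎
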